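\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=black,urlcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bu}{\mathbf u}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{\Large\bfseries The Price of Overlap:\\
Bounded Alarm Budgets and Their Sharp Growth\\
in Group-Conditional Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group-conditional adaptive conformal inference aims at a prescribed
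miscoverage rate on each of $k$ overlapping groups, for an arbitrary data
stream. Its known guarantee allows a group an excess of order $\sqrt T$
errors in $T$ rounds, whereas the scalar quantile tracker has a bounded
excess. Ramalingam, Kiyani and Roth conjectured that for binary groups the
growth is much slower, and perhaps bounded by a function of $k$. We prove the
strong form of the conjecture and determine the function. First, if each
point lies in at most $w$ groups, the excess never exceeds
$(1/\eta+w)\,k\,w^{(k-1)/2}$, where $\eta$ is the gain. Every group therefore
has coverage error $O(1/L)$ on every window containing $L$ of its members.
Second, the constant is sharp. The worst case is linear in $k$ for $w=2$,
exponential for $w=3$, and $w^{(1/2+o(1))k}$ for large $w$. With unrestricted
overlap and horizon $T$ it is $\min\{T,\sqrt{kT},k^{k/2}\}^{1+o(1)}$. Third,
for real-valued features we characterize when the excess is bounded. For unit
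features in $\R^d$ with separation $\delta$, the worst case has order exactly
$\delta^{-(d-1)}$. The same construction shows that the exponent in a recent
bound for greedy vector balancing is optimal when scaled-down vectors are
allowed. All statements are pathwise.
\end{abstract}

\section{Introduction}

A self-calibrating monitor raises its threshold after an alarm and lowers it
after a quiet round. In conformal prediction an alarm is a miscoverage, and
the rule keeps the frequency of alarms near a target $\alpha$ on any bounded
stream \cite{gibbs2021,pid}. An overall frequency can hide large errors on
subpopulations. The natural remedy keeps one offset for each group, adds the
offsets of the groups to which the current point belongs, and updates those
offsets together. This is group-conditional adaptive conformal inference
\cite{rkr}; see also \cite{geq}.

With disjoint groups the method is a collection of scalar trackers, and each
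group's alarm count stays within a constant of its target. With overlapping
groups the known bound grows like $\sqrt T$. That bound says nothing about a
group with $o(\sqrt T)$ members, or about a short window late in the stream.
Ramalingam, Kiyani and Roth \cite{rkr} showed that it is attained with
fractional memberships. For binary memberships they conjectured much slower
growth, possibly a bound depending on the number of groups and not on $T$.

Our starting point is Atarmla's analysis of the scalar tracker
\cite{atarmla}. There the telescoping of the update is used as an equality on
each trajectory: excess alarms are the displacement of the state divided by
the gain, so a bounded disturbance has a finite \emph{budget} of alarms. We
use this equality in both directions. To bound the budget we confine the
state. To show that the budget is large, we store displacement in a few
groups and spend it to dictate the alarms of the others.

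The paper makes four contributions.

\begin{enumerate}[leftmargin=1.6em, itemsep=0.15em]
\item \textbf{A budget free of the horizon.} The strong form of the conjecture
holds for every gain and level, with an explicit constant
(Theorem~\ref{thm:budget}). The same lemma gives a $1/T$ rate for multi-level
quantile tracking (Corollary~\ref{cor:multi}).
\item \textbf{Its sharp growth.} The constant is optimal to leading order in
the exponent, and we determine the worst case at finite horizons as well
(Theorem~\ref{thm:sharp}). The passage from linear to exponential growth
occurs between two and three groups per point (Proposition~\ref{prop:two},
Lemma~\ref{lem:levers}).
\item \textbf{Its origin.} At three groups per point another monitor has a
quadratic budget, so the exponential is caused by the sharing of offsets
(Proposition~\ref{prop:any}).
\item \textbf{General features.} We characterize the bounded feature sets with
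a finite budget (Proposition~\ref{prop:domain}) and find the exact power of
the separation that governs it (Theorem~\ref{thm:cond}).
\end{enumerate}

Finiteness alone is, in substance, the perceptron cycling theorem
\cite{minsky,blocklevin}, and we do not claim that principle. The best
explicit form of it that we know \cite{greedy} is of order
$k^{(1/2+o(1))k^2}$ for binary vectors. The true order for the tracker turns
out to be $k^{(1/2+o(1))k}$.

After the notation of Section~\ref{sec:setting}, upper bounds are proved in
Section~\ref{sec:upper} and matched in Section~\ref{sec:lower}.
Section~\ref{sec:check} traces a small case, and
Sections~\ref{sec:related} and~\ref{sec:discussion} cover earlier work and
consequences. The only external result used in the proofs is the theorem of
Alon and V\~u stated in~\eqref{eq:av}.

\section{Setting}\label{sec:setting}

There are $k$ groups. In round $t$ a point arrives with membership
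\emph{pattern} $g_t\in\{0,1\}^k$ and score $s_t\in[-1,1]$. The monitor holds
offsets $\theta_t\in\R^k$, starting from $\theta_1=0$. It emits the alarm
$e_t=\mathbf 1\{s_t>\ip{\theta_t}{g_t}\}$ and updates
\begin{equation}\label{eq:tracker}
\theta_{t+1}=\theta_t+\eta\,(e_t-\alpha)\,g_t ,
\end{equation}
where $\eta>0$ and $\alpha\in(0,1)$. This is the algorithm of \cite{rkr} with
target coverage $1-\alpha$. Scores there lie in $[0,1]$. Our upper bounds
cover that case, and the lower bounds of Theorem~\ref{thm:sharp} use only the
score $0$.

The excess alarm counts of the groups over a window form the vector
\[
E_{[t_1,t_2]}=\sum_{t=t_1}^{t_2}(e_t-\alpha)\,g_t .
\]
A stream has \emph{overlap} $w$ if every pattern has at most $w$ ones. The
\emph{budget} $M(k,w,T)$ is the supremum of $\|E_{[1,t]}\|_\infty$ over such
streams and over $t\le T$, and $M(k,w)=\sup_TM(k,w,T)$. The strong conjecture
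says that $M(k,k)<\infty$. The tracker is deterministic, so a stream described
in terms of its current state can be written down in advance.

We put $\beta=\min(\alpha,1-\alpha)$. The Euclidean norm is $|\cdot|$, the
coordinate vectors are $\bu_i$, and $P_V$ is orthogonal projection onto $V$.
In asymptotic statements $\alpha$ and $\eta$ are fixed.

\section{Accounting and the bounded budget}\label{sec:upper}

\begin{lemma}[telescoping; cf.\ \cite{rkr,atarmla}]\label{lem:tel}
On every stream, $E_{[t_1,t_2]}=(\theta_{t_2+1}-\theta_{t_1})/\eta$.
\end{lemma}
\begin{proof}
Add the increments in~\eqref{eq:tracker}.
\end{proof}

\begin{proposition}[the square-root bound; \cite{rkr}]\label{prop:sqrt}
$M(k,w,T)\le\sqrt{T(2/\eta+w)}$.
\end{proposition}
\begin{proof}
The definition of $e_t$ gives
$(e_t-\alpha)\ip{\theta_t}{g_t}\le(e_t-\alpha)s_t\le1$. Hence
$|\theta_{t+1}|^2\le|\theta_t|^2+2\eta+\eta^2w$, and Lemma~\ref{lem:tel}
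applies.
\end{proof}

The squared norm may increase a little in every round. We replace it by a
potential that never increases. Let $\mathcal A$ be a finite set of nonzero
vectors and let $b>0$. Call a sequence $(\theta_t)$
\emph{$(\mathcal A,b)$-admissible} if each of its nonzero steps has the form
\begin{equation}\label{eq:adm}
\theta_{t+1}=\theta_t+\lambda_ta_t,\qquad
\lambda_t>0,\quad a_t\in\mathcal A,\quad\ip{\theta_{t+1}}{a_t}\le b .
\end{equation}
The tracker is admissible with $b=1+\eta\sup_t|g_t|^2$. Indeed, take $a_t=g_t$
on an alarm and $a_t=-g_t$ otherwise. In both cases $\ip{\theta_t}{a_t}\le1$
and $\lambda_t\le\eta$.

\begin{lemma}[descent criterion]\label{lem:descent}
Let $\Phi$ be the maximum of finitely many smooth functions. Suppose that for
every $x$, every one of these functions $f$ with $f(x)=\Phi(x)$, and every
$a\in\mathcal A$,
\[
\ip{\nabla f(x)}{a}>0\quad\Longrightarrow\quad\ip xa\ge b .
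\]
Then $\Phi$ is nonincreasing along every $(\mathcal A,b)$-admissible sequence.
\end{lemma}
\begin{proof}
For $0\le\tau<\lambda_t$ the point $x=\theta_t+\tau a_t$ has $\ip x{a_t}<b$.
The right derivative of $\Phi$ in $\tau$ is the largest value of
$\ip{\nabla f(x)}{a_t}$ among the functions attaining the maximum, so it is
at most $0$. A continuous function with nonpositive right derivative is
nonincreasing.
\end{proof}

\begin{lemma}[subspace potential]\label{lem:potential}
There is an ordered basis $a_1,\dots,a_r\in\mathcal A$ of the span of
$\mathcal A$ such that every $(\mathcal A,b)$-admissible sequence started at
$0$ satisfies
\begin{equation}\label{eq:rho}
\sup_t|\theta_t|\;\le\;b\sum_{j=1}^r\frac1{h_j}\prod_{i=j+1}^r\frac{|a_i|}{h_i},
\qquad h_j=\dist\big(a_j,\operatorname{span}(a_1,\dots,a_{j-1})\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal F$ be the finite family of subspaces spanned by subsets of
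$\mathcal A$. Put $\rho_{\{0\}}=0$ and, by induction on dimension,
\[
\rho_W=\max\Big\{\frac{|a|\,\rho_V+b}{\dist(a,V)}\;:\;
V\in\mathcal F,\ a\in\mathcal A\setminus V,\ V+\R a=W\Big\}.
\]
These numbers increase with the subspace, so the largest one, $\rho$, belongs
to the span of $\mathcal A$. Following maximizers from that span down to
$\{0\}$ gives a basis for which $\rho$ is the right side of~\eqref{eq:rho}.
Define
\[
\Phi(x)=\max_{V\in\mathcal F}\big\{\dist(x,V)^2+\rho_V^2\big\}.
\]
Since $|x|^2\le\Phi(x)$ and $\Phi(0)=\rho^2$, it suffices to check the
criterion of Lemma~\ref{lem:descent}.

Let $V$ attain the maximum at $x$, and suppose that $\ip{x-P_Vx}{a}>0$. Then
$a\notin V$. Write $W=V+\R a$, $h=\dist(a,V)$, $p=|P_Va|$ and
$y=\ip{x-P_Vx}{a}/h>0$. Comparing $V$ with $\{0\}$ and with $W$ gives
\[
|P_Vx|\le\rho_V,\qquad
y^2=\dist(x,V)^2-\dist(x,W)^2\ge\rho_W^2-\rho_V^2 .
\]
As $|a|^2=h^2+p^2$, the definition of $\rho_W$ yields
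\[
h^2y^2\ge(|a|\rho_V+b)^2-h^2\rho_V^2
=p^2\rho_V^2+2|a|\rho_Vb+b^2\ge(p\rho_V+b)^2 .
\]
Therefore $\ip xa=hy+\ip{P_Vx}{P_Va}\ge(p\rho_V+b)-p\rho_V=b$.
\end{proof}

For binary vectors a single height $h_j$ can be superexponentially small.
Their product, however, is at least $1$, and the product is all we need.

\begin{theorem}[horizon-free budget]\label{thm:budget}
For all $k$, $w$, $\eta$ and $\alpha$,
\[
M(k,w)\;\le\;\Big(\frac1\eta+w\Big)\,k\,w^{(k-1)/2}.
\]
On any window in which a group has $L\ge1$ members, the alarm rate of that
group is within $2M(k,w)/L$ of $\alpha$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:potential} to the nonzero patterns and their negatives,
with $b=1+\eta w$. The product $\prod_ih_i^2$ is the Gram determinant of
independent integer vectors, hence a positive integer. Since
$h_i\le|a_i|\le\sqrt w$, the $j$-th term of the sum in~\eqref{eq:rho} is
\[
\frac{\prod_{i<j}h_i\,\prod_{i>j}|a_i|}{\prod_ih_i}\le w^{(r-1)/2}.
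\]
There are $r\le k$ terms. Both claims now follow from Lemma~\ref{lem:tel}.
\end{proof}

In particular, every group that occurs infinitely often has limiting coverage
$1-\alpha$, however rare it is. Rule~\eqref{eq:tracker} also makes sense for
real feature vectors, and we can say exactly how far boundedness extends.

\begin{proposition}[which features have a finite budget]\label{prop:domain}
Let the $g_t$ range over a bounded set $\mathcal G\subset\R^k$. The tracker is
bounded uniformly over all streams if and only if $\mathcal G\setminus\{0\}$
lies on finitely many lines through the origin and is bounded away from the
origin.
\end{proposition}
\begin{proof}
If both conditions hold, the tracker is admissible for the unit vectors on
those lines, with $b=\sup_{g\ne0}(1/|g|+\eta|g|)$.

Conversely, repeating $g\ne0$ with score $1$ leads to $|\theta|\ge1/|g|$, so
the second condition is necessary. Now let $g,g'\in\mathcal G$ be linearly
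independent. Present $g$ with score $1$ if $\ip\theta g<1$. Otherwise present
$g'$ with score $0$ if $\ip\theta{g'}\ge0$. Stop when neither is possible. The
state is always $pg-p'g'$ with $p,p'\ge0$, and $p+p'$ grows by at least
$\beta\eta$ per round. If the procedure never stops, $\theta$ is unbounded. If
it stops, then $\ip\theta{g-g'}>1$ and so $|\theta|>1/|g-g'|$. A bounded set
whose nonzero points meet infinitely many lines contains independent pairs at
arbitrarily small distance.
\end{proof}

Lemma~\ref{lem:potential} also applies to the multi-level tracker of Ding,
Gibbs and Tibshirani \cite{multiqt}, whose guarantee for general base
forecasts is of order $T^{-1/2}$.

\begin{corollary}[ordered quantiles]\label{cor:multi}
Fix levels $0<\gamma_1<\dots<\gamma_m<1$. Let outcomes $y_t$ and base
forecasts $f_t\in\R^m$ satisfy $|y_t-f_{t,i}|\le1$. Let $q_t$ be the Euclidean
projection of $f_t+\theta_t$ onto the cone of nondecreasing vectors, where
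$\theta_1=0$, $\theta_{t+1}=\theta_t+\eta a_t$ and
$a_{t,i}=\gamma_i-\mathbf 1\{y_t\le q_{t,i}\}$. Then
\[
\Big|\frac1T\sum_{t\le T}\mathbf 1\{y_t\le q_{t,i}\}-\gamma_i\Big|\le\frac CT
\]
for all $i$ and $T$, with $C$ depending only on $\eta$ and the levels.
\end{corollary}
\begin{proof}
The $a_t$ take finitely many values, all nonzero. Write
\[
\ip{\theta_t}{a_t}=\ip{f_t+\theta_t-q_t}{a_t}
+\ip{q_t-y_t\mathbf 1}{a_t}+\ip{y_t\mathbf 1-f_t}{a_t}.
\]
Tied coordinates of $q_t$ have equal indicators, so $q_t+\tau a_t$ is
nondecreasing for small $\tau>0$. By the projection inequality the first term
is at most $0$. The second is at most $0$ coordinate by coordinate, and the
third is at most $m$. The sequence is thus admissible with $b=m(1+\eta)$. It
is bounded by Lemma~\ref{lem:potential}, and
$\sum_{t\le T}a_t=\theta_{T+1}/\eta$.
\end{proof}

\begin{remark}[varying gains]
Admissibility does not require equal steps. For nonincreasing gains $\eta_t$
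the state stays within $\rho=(1+\eta_1w)kw^{(k-1)/2}$ of the origin, and
summation by parts gives $|E_{[1,T]}|\le2\rho/\eta_T$. This extends the scalar
rate of \cite{decay} to overlapping groups.
\end{remark}

\section{The manufactured budget}\label{sec:lower}

The constant of Theorem~\ref{thm:budget} is large. With two groups per point
it can be improved to a linear one.

\begin{proposition}[overlap two]\label{prop:two}
$k/\eta\le M(k,2)\le k/\eta+2k$.
\end{proposition}
\begin{proof}
Put $b=1+2\eta$ and $c_j=b\sum_{i=0}^{j-1}(k-i)$. Let $\Phi(x)$ be the maximum
of $\ip\sigma x-c_{\|\sigma\|_1}$ over $\sigma\in\{0,\pm1\}^k$. Suppose that
$\sigma$ attains it and has support of size $j$. Deleting or adding one
coordinate shows that $\sigma_ix_i\ge b(k-j+1)$ on the support and
$|x_i|\le b(k-j)$ off it. Let $a$ be a signed pattern with $\ip\sigma a>0$.
One nonzero entry of $a$ agrees with $\sigma$. The other, if there is one,
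also agrees or lies off the support. In each case $\ip xa\ge b$. By
Lemma~\ref{lem:descent}, $\Phi(\theta_t)\le\Phi(0)=0$, so
$\|\theta_t\|_\infty\le c_1=bk$.

For the lower bound write $x$ for the current state and put
$\sigma_j=(-1)^{j-1}$. We show that from any state one can reach
$\sigma_jx_j\ge j$ using only groups $1,\dots,j$. For $j=1$, repeat the
singleton with score $1$. For $j>1$, as long as $\sigma_jx_j<j$, first arrange
$\sigma_{j-1}x_{j-1}\ge j-1$. Then $\sigma_j(x_{j-1}+x_j)<1$, so the pattern
$\{j-1,j\}$ with score $\sigma_j$ increases $\sigma_jx_j$ by at least
$\beta\eta$.
\end{proof}

With three groups per point, two offsets can push a third and the
displacement doubles. In the next two lemmas all scores are $0$, so an alarm
occurs exactly when $\ip{\theta_t}{g_t}<0$. The alarms then do not depend on
the gain, and we take $\eta=1$. The letter $C$ denotes constants depending
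only on $\alpha$.

\begin{lemma}[levers]\label{lem:levers}
\emph{(i)} $M(k,3)\ge2^{k/2}/C$ for $k\ge3$.
\emph{(ii)} For every $R\ge2$ one can set aside at most $C\log R$ groups and
prepare them in at most $R^C$ rounds so that the following \emph{forced step}
can be made any number of times. Given a pattern $g$ on the other groups with
$|\ip\theta g|<R$, it adds our choice of $(1-\alpha)g$ or $-\alpha g$ to the
offsets of those groups. It takes at most $R^C$ rounds, of overlap at most
$\max(3,\|g\|_1+1)$.
\end{lemma}
\begin{proof}
Let $\sigma_0=1$ if $\alpha<\frac12$ and $\sigma_0=-1$ otherwise, and put
$\sigma_j=(-1)^j\sigma_0$. Let $r=|1-2\alpha|$, except that $r=\frac12$ when
$\alpha=\frac12$. Take two groups at each level $j=0,\dots,J$. Call an offset
$x$ of level $j$ \emph{charged} if $\sigma_jx\ge2^jr$. Put $\Gamma=6/\beta$.

We prove the following by induction on $j$. Suppose that all levels below $j$
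are charged, and that an offset $x$ of level $j$ falls short by at most $D$,
where $D\ge1$. Then $x$ can be charged within $D\,\Gamma^{j+1}$ rounds,
leaving the lower levels charged and all other offsets unchanged.

For $j=0$, repeat the singleton pattern. Each round moves $x$ by between
$\beta$ and $1$, upward if $x<0$ and downward otherwise. If $\alpha<\frac12$,
a quiet round followed by an alarm leaves $x\ge1-2\alpha$. If
$\alpha>\frac12$, an alarm followed by a quiet round leaves $x<1-2\alpha$. If
$\alpha=\frac12$, offsets are multiples of $\frac12$ and any negative value is
charged. In each case $x$ is charged within $(D+1)/\beta+3\le D\,\Gamma$
rounds.

For $j\ge1$, let $g$ consist of the group of $x$ and the two groups of level
$j-1$. While $x$ is uncharged,
$\sigma_j\ip\theta g<2^jr-2\cdot2^{j-1}r=0$. Presenting $g$ therefore
increases $\sigma_jx$ by at least $\beta$. It leaves each of the two helpers
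short by at most $1$, and we recharge them in turn. At most $2D/\beta$
repetitions are needed, for a total of
$(2D/\beta)(1+2\Gamma^j)\le D\,\Gamma^{j+1}$ rounds.

Charging the levels in increasing order, with $J=\lfloor k/2\rfloor-1$, proves
(i). For (ii), take the least $J$ with $2^{J-1}r\ge R$ and charge all levels.
Levels $J-1$ and $J$ supply one offset that is at least $R$ and one that is at
most $-R$. Adding the first group to $g$ forces a quiet round, and adding the
second forces an alarm. The group used is then recharged in at most
$\Gamma^{J+1}$ rounds.
\end{proof}

Forced steps let us move the state through the region where all thresholds are
moderate. When the patterns are nearly dependent, that region is very long.

\begin{lemma}[steering]\label{lem:steer}
Let $A$ be an invertible $n\times n$ matrix of zeros and ones, with $n\ge2$.
Let $H>n$ be the largest absolute entry of $A^{-1}$, and let $K\ge1$ be an
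integer. There is a stream with at most $K(n+C\log n)$ groups and at most
$KH^2n^C$ rounds on which some group has excess at least $K(H-n)$. If $K=1$
and the rows of $A$ have at most $m\ge2$ ones, the overlap is at most $m+1$.
\end{lemma}
\begin{proof}
Use $n$ main groups, with offsets $x\in\R^n$, and levers with $R=2n^2+3$. Let
$x^*$ be plus or minus a column of $A^{-1}$, chosen so that $x^*_i=-H$ for
some $i$. Then $\|Ax^*\|_\infty=1$. Write $x=x^*+A^\top c$. A forced step on
row $j$ of $A$ adds our choice of $1-\alpha$ or $-\alpha$ to $c_j$.

Suppose the current state $x^0=x^*+A^\top c^0$ has
$\|Ax^0\|_\infty\le n^2+2$. Let $\tau$ decrease continuously from $1$ to $0$.
Whenever $|c_j|-\tau|c^0_j|$ reaches $1$, force a step that reduces $|c_j|$.
No $c_j$ changes sign, and $\|c-\tau c^0\|_\infty\le1$ throughout. Since
\[
x=\tau x^0+(1-\tau)x^*+A^\top(c-\tau c^0),
\]
we always have $\|Ax\|_\infty\le2n^2+2<R$, so each forced step is available.
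After at most $\|c^0\|_1/\beta$ of them the state satisfies
\begin{equation}\label{eq:parked}
\|c\|_\infty\le1,\qquad\|Ax\|_\infty\le n^2+1,\qquad x_i\le-(H-n).
\end{equation}
For the initial state $x^0=0$ we have $c^0=-A^{-\top}x^*$ and
$\|c^0\|_1\le n^2H^2$.

Now replace every group, levers included, by $K$ copies that always occur
together. All thresholds are multiplied by $K$, so no alarm changes. Add one
more group, with offset $z$. Suppose that~\eqref{eq:parked} holds and
$z<K(H-n)$. The pattern formed by the new group and the copies of group $i$
has threshold $z+Kx_i<0$. It produces an alarm, which adds $1-\alpha$ to both
$z$ and $x_i$. Afterwards $\|Ax\|_\infty\le n^2+2$ and $\|c\|_1\le n+nH$, so
$(n+nH)/\beta$ forced steps restore~\eqref{eq:parked}. After at most
$KH/\beta+1$ repetitions, $z\ge K(H-n)$. The total number of rounds is at most
$KH^2n^C$, and $z$ is the excess of the new group by Lemma~\ref{lem:tel}.
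\end{proof}

Let $\chi(n)$ be the largest absolute entry in the inverse of any invertible
$n\times n$ matrix of zeros and ones. Alon and V\~u \cite{alonvu} proved that
\begin{equation}\label{eq:av}
\chi(n)=n^{(1/2+o(1))n}.
\end{equation}

\begin{theorem}[sharp growth]\label{thm:sharp}
\emph{(i)} As $w\to\infty$, uniformly in $k\ge w$,
\[
M(k,w)=w^{(1/2+o(1))k}.
\]
\emph{(ii)} Put $N=\min\{T,\sqrt{kT},k^{k/2}\}$. As $N\to\infty$,
\[
M(k,k,T)=N^{1+o(1)}.
\]
Both lower bounds are attained on streams whose scores are all $0$.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:budget},
Proposition~\ref{prop:sqrt} and the trivial bound $T$.

For the lower bound in (i), let $m=\lfloor w/\log w\rfloor$ and choose an
$m\times m$ binary matrix $A_0$ with $|(A_0^{-1})_{il}|=\chi(m)$. Let $A$ be
block bidiagonal, with $p=\lfloor(k-C\log k)/m\rfloor$ diagonal blocks $A_0$
and subdiagonal blocks $\bu_l\bu_i^\top$. Its size is $n=pm=(1-o(1))k$, and
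its rows have at most $m+1$ ones. The lower left block of $A^{-1}$ is
$\pm A_0^{-1}(\bu_l\bu_i^\top A_0^{-1})^{p-1}$. The $(i,l)$ entry of that
block has absolute value $\chi(m)^p=w^{(1/2+o(1))k}$. Apply
Lemma~\ref{lem:steer} with $K=1$.

The lower bound in (ii) is Lemma~\ref{lem:steer} with $H=\chi(n)$, for the
values of $n$ and $K$ given in Appendix~\ref{app}.
\end{proof}

So the square-root bound is essentially tight for binary groups at all
horizons from $k$ to about $k^k$, after which the growth stops. It is natural
to ask how much of this budget every monitor must pay. The answer follows from
the argument for B\'ar\'any's balancing game \cite{barany}, which we adapt to
unequal steps.

\begin{proposition}[the unavoidable part; cf.\ \cite{barany}]\label{prop:any}
Fix a family of binary patterns, and let $\Delta$ be the largest number of them
containing one group. On this family every deterministic monitor has budget at
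least $\beta\Delta/2$. Running a separate scalar tracker for each pattern has
budget at most $(1/\eta+1)\Delta$.
\end{proposition}
\begin{proof}
A scalar tracker stays in $[-1-\eta,1+\eta]$, which gives the second claim.
For the first, suppose that the budget $M$ is finite and that group $1$ lies
in $\Delta$ patterns. Let $S$ be the closure of the set of attainable vectors
$E_{[1,t]}$. For each $z\in S$ and each pattern $g$, at least one of
$z+(1-\alpha)g$ and $z-\alpha g$ lies in $S$. Put
$\nu_\tau=(\tau,1,2,4,\dots,2^{k-2})$. The function
$\tau\mapsto\max_{z\in S}\ip{\nu_\tau}{z}$ is convex, with slopes in $[-M,M]$.
Each pattern containing group $1$ is orthogonal to $\nu_\tau$ for one value of
$\tau$, and these values are distinct. At each of them two maximizers have
first coordinates at least $\beta$ apart, so the slope jumps by at least
$\beta$. Hence $\beta\Delta\le2M$.
\end{proof}

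At overlap three, $\Delta\le k^2$, while rule~\eqref{eq:tracker} has an
exponential budget. With unrestricted overlap, $\Delta=2^{k-1}$, against
$k^{(1/2+o(1))k}$. The difference is produced by the rule itself.

For real features the natural parameter is geometric. Following \cite{greedy},
define the \emph{separation} of a finite set of unit vectors as the least
nonzero distance from one of them to a subspace spanned by others.

\begin{theorem}[exact exponent of the separation]\label{thm:cond}
Let the features be unit vectors in $\R^d$ from a finite set with separation
at least $\delta$.
\emph{(i)} On every stream, $|\theta_t|\le(1+\eta)\,d\,\delta^{-(d-1)}$.
\emph{(ii)} For each $d$ there is $c_d>0$ with the following property. For all
$\eta$ and $\alpha$ and all sufficiently small $\delta$, some such set of
$2^{d-1}$ features and some stream reach
$\|\theta_t\|_\infty\ge c_d\,\delta^{-(d-1)}$.
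\end{theorem}
\begin{proof}
In~\eqref{eq:rho} we have $|a_i|=1$, $h_1=1$ and $h_j\ge\delta$, which gives
(i). For (ii), two copies of the construction in dimension $d-1$ are placed in
hyperplanes meeting at an angle of order $\delta$. Alternating between them
multiplies the displacement by order $1/\delta$, while a generic rotation of
one copy keeps the separation of order $\delta$. The full argument is in
Appendix~\ref{app}.
\end{proof}

\begin{remark}[greedy vector balancing]\label{rem:greedy}
Greedy balancing signs each incoming vector so that its inner product with the
current sum is nonpositive. Let the inputs be members of a set of unit vectors
with separation $\delta$, possibly scaled down. The bound of \cite{greedy} is
$(2/\delta)^{d-1}$, and the lower bound given there is
$\Omega(\sqrt d/\delta)$. These sequences are admissible with $b=1$, so
Lemma~\ref{lem:potential} gives $d\,\delta^{-(d-1)}$. The construction in (ii)
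applies to them too (Appendix~\ref{app}). The exponent $d-1$ is therefore
optimal for such inputs, and no bound polynomial in $d$ and $1/\delta$ exists.
\end{remark}

\section{Verification by hand}\label{sec:check}

No result here relies on simulation. Table~\ref{tab:trace} traces the first
doubling of Lemma~\ref{lem:levers}. Groups $1$ and $2$ each receive two alarms
in four rounds, so their excess is $0$. Group $3$ receives two alarms in two
rounds, so its excess is $1$. These values are the final offsets divided by
$\eta$, as Lemma~\ref{lem:tel} requires. Two offsets that never exceed $1$ in
absolute value have driven a third to $2$.

\begin{table}[h]
\centering\small
\begin{tabular}{ccccc}
\toprule
round & pattern & threshold & alarm & offsets afterwards\\
\midrule
1 & $\{1\}$ & $0$ & 0 & $(-1,0,0)$\\
2 & $\{2\}$ & $0$ & 0 & $(-1,-1,0)$\\
3 & $\{1,2,3\}$ & $-2$ & 1 & $(0,0,1)$\\
4 & $\{1\}$ & $0$ & 0 & $(-1,0,1)$\\
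5 & $\{2\}$ & $0$ & 0 & $(-1,-1,1)$\\
6 & $\{1,2,3\}$ & $-1$ & 1 & $(0,0,2)$\\
\bottomrule
\end{tabular}
\caption{One doubling, with $\alpha=1/2$, $\eta=2$ and all scores $0$.}
\label{tab:trace}
\end{table}

\section{Related work}\label{sec:related}

\textbf{Scalar self-calibration.} The telescoping guarantee goes back to Gibbs
and Cand\`es \cite{gibbs2021}, and its threshold form to \cite{pid}. Atarmla
\cite{atarmla} turns it into exact alarm budgets for faults and a $1/L$ law
for windows. We take the budget viewpoint from that paper, which treats a
single threshold and does not consider groups.

\textbf{Group-conditional coverage.} The algorithm, its telescoping identity,
Proposition~\ref{prop:sqrt} and the conjecture are from \cite{rkr}. Gradient
equilibrium \cite{geq} develops in general the link between slowly growing
iterates and vanishing average gradients. Multivalid prediction \cite{mvp}
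also conditions on the threshold, with guarantees of square-root type. A
parameter-free group-conditional method is given in \cite{bharti}.

\textbf{Perceptron cycling and greedy balancing.} Boundedness of corrective
steps drawn from a finite set is classical \cite{minsky,blocklevin}. Amaldi
and Hauser \cite{amaldi} study bounds in terms of condition numbers, and
herding uses the theorem to match moments at rate $1/T$ \cite{herding}. The
closest quantitative work is that of Czerwi\'nski et al.\ \cite{greedy}, who
build an absorbing convex set from chains of subspaces spanned by the inputs.
The sublevel sets of our potential play the same role and use the same
subspaces. Keeping the individual heights in~\eqref{eq:rho} lets a determinant
replace a power of the smallest height, which lowers the exponent for binary
vectors from order $k^2$ to order $k$.

\textbf{Balancing games and ill-conditioned matrices.}
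Proposition~\ref{prop:two} is an analogue of the linear worst case for greedy
edge orientation \cite{ajtai}. The idea of Proposition~\ref{prop:any} is
B\'ar\'any's \cite{barany}. The matrices behind Theorem~\ref{thm:sharp} are
those of \cite{alonvu}. Lemmas~\ref{lem:levers} and~\ref{lem:steer} show that
a tracker with any fixed gain can be driven along their long directions, and
bound the time this takes.

\section{Discussion}\label{sec:discussion}

\textbf{What the guarantee says.} For a fixed collection of binary groups, the
alarm count of each group stays within a constant of its target on every
window. The worst-case constant is small at overlap two and very large beyond
it. The slow growth observed in the experiments of \cite{rkr} therefore
reflects their data as well as the algorithm.

\textbf{Design consequences.} Calibrating on two categorical attributes gives
overlap two and a budget linear in the number of categories. At higher overlap
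no choice of constant gain removes the exponential worst case, because the
streams of Lemmas~\ref{lem:levers} and~\ref{lem:steer} produce the same alarms
for every gain. One tracker per pattern has the optimal worst-case order, but
it shares no information between patterns.

\textbf{Limitations.} Theorem~\ref{thm:sharp} is sharp only up to $o(1)$ in
the exponent. For small fixed $w\ge3$ the base of the exponential is not
determined; at $w=3$ it lies between $\sqrt2$ and $\sqrt3$. The constant $c_d$
is not explicit, and the lower bound of Remark~\ref{rem:greedy} uses
scaled-down inputs. All results concern coverage and say nothing about the
size of the prediction sets.

\textbf{Outlook.} It remains to find which families of patterns give the
tracker a polynomial budget. Hierarchies and intervals are natural first
cases.

\appendix
\section{Deferred arguments}\label{app}

\textbf{Parameters for Theorem~\ref{thm:sharp}(ii).} Replacing $k$ by
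$\min(k,T)$ leaves $N$ unchanged, so assume that $k\le T$. Then $k\le N$ and
$T\ge N^2/k$. For $X\to\infty$, let $n(X)$ be the largest $n$ with
$\chi(n)\le X$. By~\eqref{eq:av}, $n(X)=O(\log X)$ and
$\chi(n(X))=X^{1-o(1)}$. Fix $\gamma\in(0,\frac14)$ and let $N$ be large.

If $k\le N^\gamma$, take $K=1$ and $n=n(N^{1-\gamma})$. Since $N\le k^{k/2}$,
we have $k\to\infty$, and~\eqref{eq:av} gives $n\le(1-\gamma/2)k$. Thus
$n+C\log n\le k$. The number of rounds is at most
$N^{2-2\gamma}n^C\le N^{2-\gamma}\le T$. The excess is at least
$\chi(n)-n\ge N^{1-2\gamma}$.

If $k>N^\gamma$, take $K=\lfloor kN^{-\gamma/2}\rfloor$ and $n=n(X)$, where
$X=N^{1+\gamma/8}/k\ge N^{\gamma/8}$. As $n=O(\log N)$, we have
$K(n+C\log n)\le k$. The number of rounds is at most
$KX^2n^C\le N^{2-\gamma/4}n^C/k\le T$. The excess is at least
$KX^{1-o(1)}\ge N^{1-\gamma}$. Since $\gamma$ is arbitrary, the claim follows.

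\medskip
\textbf{The features for Theorem~\ref{thm:cond}(ii).} By induction on $d$ we
construct a set $\mathcal P_d\subset\bu_1^\perp\subset\R^d$ of $2^{d-1}$
points. For all small $\varepsilon>0$ we also construct unit vectors
$\mathcal G_d=\{a_p:p\in\mathcal P_d\}$ spanning $\R^d$, with three
properties.
\begin{enumerate}[label=(\alph*), leftmargin=2em, itemsep=0.1em]
\item $a_p=\bu_1+\varepsilon p+O(\varepsilon^2)$.
\item $\rank\{a_p:p\in S\}=\rank\{\bu_1+p:p\in S\}$ for every
$S\subset\mathcal P_d$.
\item From any state, and for either sign, some stream with features in
$\mathcal G_d$ leads to a state $x$ with $\pm x_d\ge c\,\varepsilon^{-(d-1)}$
and $|x-x_d\bu_d|=O(\varepsilon^{-(d-2)})$. Here $c>0$ depends only on $d$,
and the implied constant only on $d$ and $\eta$.
\end{enumerate}

Properties (a) and (b) give separation at least $c'\varepsilon$, with $c'>0$
depending only on $d$. To see this, let
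$D=\operatorname{diag}(1,\varepsilon^{-1},\dots,\varepsilon^{-1})$, so that
$Da_p\to\bu_1+p$. Suppose that $a_p$ and $\{a_q:q\in S\}$ are together
independent. By (b) their limits under $D$ are independent too. Hence the
distance from $Da_p$ to the span of the $Da_q$ has a positive limit. Since
$\|D\|=1/\varepsilon$, the original distance is at least $\varepsilon$ times
that distance, and there are finitely many pairs $(p,S)$. The theorem then
follows from (c) with $\varepsilon=\delta/c'$. The same convergence shows that
(a) implies the inequality $\ge$ in (b).

For $d=1$ take $\mathcal P_1=\{0\}$ and $a_0=\bu_1$. Repeating the score
$\pm1$ leads to $\pm x_1\ge1$.

For $d\ge2$, regard $\mathcal G_{d-1}$ as a subset of $V=\bu_d^\perp$. Choose
an orthogonal map $U$ of $V$ that fixes $\bu_1$ and satisfies
\[
\dim(F_0+UF_1)=\min(d-2,\ \dim F_0+\dim F_1)
\]
whenever $F_0$ and $F_1$ are direction spaces of affine hulls of nonempty
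subsets of $\mathcal P_{d-1}$. A Haar-random orthogonal map of
$V\cap\bu_1^\perp$ does this almost surely. Choose a unit vector $v\in V$ that
is not orthogonal to any of $\bu_1$, $\bu_{d-1}$ and $U\bu_{d-1}$. Let $Q$ be
the rotation through angle $\varepsilon$ in the plane of $v$ and $\bu_d$:
\[
Qv=v\cos\varepsilon+\bu_d\sin\varepsilon,\qquad
Q\bu_d=\bu_d\cos\varepsilon-v\sin\varepsilon .
\]
Put
\[
\mathcal G_d=\mathcal G_{d-1}\cup QU\mathcal G_{d-1},\qquad
\mathcal P_d=\mathcal P_{d-1}\cup(U\mathcal P_{d-1}+v_1\bu_d).
\]
The two halves span the distinct hyperplanes $V$ and $QV$, so $\mathcal G_d$
spans $\R^d$. For unit $a\in V$ we have
$Qa=a+\varepsilon\ip av\bu_d+O(\varepsilon^2)$, which gives (a).

For subsets of one half, (b) holds by induction. Suppose that $S$ meets both
halves, in sets of ranks $r_0$ and $r_1$ with direction spaces $F_0$ and
$UF_1$. The halves of $\mathcal P_d$ have last coordinates $0$ and $v_1\ne0$.
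Therefore
\[
\rank\{\bu_1+p:p\in S\}=2+\dim(F_0+UF_1)=\min(d,r_0+r_1).
\]
The rank of $\{a_p:p\in S\}$ cannot exceed this number, so (b) holds.

\medskip
\textbf{The stream for Theorem~\ref{thm:cond}(ii).} It remains to prove (c).
Features in a subspace read and change only the projection of the state $x$
onto that subspace, and the update commutes with orthogonal maps. By (c) in
dimension $d-1$ and the choice of $v$, there is $r=c''\varepsilon^{-(d-2)}$,
with $c''>0$ depending only on $d$, for which two operations are available
from any state when $\varepsilon$ is small. Using $\mathcal G_{d-1}$, we can
make $\ip xv\le-r$ without changing $x_d$. Using $QU\mathcal G_{d-1}$, we can
make $\ip x{Qv}\ge r$ without changing $\ip x{Q\bu_d}$. After the first and
the second operation, respectively,
\[
\ip x{Q\bu_d}\ge x_d\cos\varepsilon+r\sin\varepsilon,\qquad
x_d\ge\ip x{Q\bu_d}\cos\varepsilon+r\sin\varepsilon .
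\]
The increasing contraction $y\mapsto y\cos\varepsilon+r\sin\varepsilon$ has
fixed point $r\cot(\varepsilon/2)>r/\varepsilon$. Alternating the two
operations therefore reaches $x_d\ge r/\varepsilon$ in finitely many rounds.
Reversing their signs reaches $x_d\le-r/\varepsilon$.

Finally we shrink $P_Vx$ without changing $x_d$. While some
$a\in\mathcal G_{d-1}$ has $|\ip xa|\ge\eta$, present it with score $0$. Each
such round lowers $|x|^2$ by at least $\beta\eta^2$, so the procedure stops.
Take a basis of $V$ from $\mathcal G_{d-1}$. Its dual vectors have norm at
most the reciprocal of the separation. Hence $|P_Vx|\le\eta$ when $d=2$, and
$|P_Vx|=O(1/\varepsilon)$ when $d\ge3$. This proves (c).

The specific update entered only in the case $d=1$ and in this last step. For
greedy balancing, the last step works with unit inputs and $1$ in place of
$\eta$. In dimension one, scaled-down inputs can bring the sum to
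$\mp\frac14$, and a unit input then brings it to $\pm\frac34$. This proves the
lower bound in Remark~\ref{rem:greedy}.

\end{document}
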